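# Label Thresholds for Likelihood-Based Semi-Supervised Learning with Multiple Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels are needed to learn the weights of several graphs in the multi-component Gaussian MRF model of Viswanathan et al. We consider a fixed number of two-community block models with $n$ vertices and degrees of order $d$, where $\log n\ll d\ll n$. There are two equal classes and $s$ random, class-balanced labels, with $1\ll s\ll n$. When the noise variance is fixed below the variance of the labels, we show that for $s\ll n/d$ the maximum likelihood estimate (MLE) gives all graphs asymptotically equal weight, whatever the labels are. For one informative graph and one Erdős–Rényi graph, we find the exact threshold at which the MLE discards the latter. We also show that spurious local maxima arise once the informative graph is sufficiently assortative.

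Estimating the noise together with the weights can remove this barrier. We construct two graphs of degree $\Theta(n^\delta)$ with the following property for every $0<\gamma<1-\delta$ outside a finite set. Given $n^\gamma$ labels, the fixed-noise MLE classifies almost at chance, while the joint MLE has vanishing error.

## 1 Introduction

Labels are often scarce, while relations between instances are plentiful. Graph based semi-supervised learning (SSL) encodes such a relation as a graph, and predicts the missing labels using a Gaussian Markov random field (MRF) on it [1]. When several graphs are available, their relative weights must be learned from the same few labels.

Viswanathan, Sachdeva, Tomkins and Ravi [2] proposed to learn these weights by maximum likelihood. Their model takes the precision matrix to be a weighted sum of Laplacians, and their main theorem estimates likelihood gradients in nearly-linear time. Three other parts of their approach rest on experiments:

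1. The full likelihood, including its determinant, selects useful weights without an added regularizer.
2. The observation noise can be treated as a hyperparameter. They derive its MLE, but set it aside after finding it inaccurate on synthetic data.
3. The likelihood is not concave, yet gradient ascent finds its maximum on small random graphs.

We determine how far these observations extend when the graphs are block models and the observations are class labels.

### 1.1 Our Contributions

Throughout, we have a fixed number of block models with degrees of order $d$, two equal classes, and $s/2$ random seeds in each class. We assume $\log n\ll d\ll n$ and $1\ll s\ll n$.

Our main tool is a uniform expansion of the log-likelihood $\mathcal L$ (Theorem 3.6). Let $w$ list each graph's share of the total edge weight, and let $\theta$ be the fraction of the label variance that the model attributes to the graphs. For $s\gg\sqrt{n/d}$, at the best overall scale,
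$$\frac ds\,\mathcal L\;\approx\;\text{const}+\theta\,\frac{sd}{n}\,h_1(w)-\frac{\theta^2}{2}R(w).$$
The function $h_1$ measures agreement between the graphs and the labels. The function $R$ is a ridge penalty. It comes from fluctuations of the degrees and does not involve the labels.

**A lower bound for fixed noise.** Fixing the noise variance below the label variance keeps $\theta$ away from zero. The penalty then dominates whenever $s\ll n/d$, and the MLE approaches a multiple of the all-ones vector (Theorem 4.1). This is the degenerate answer that [2] observed for the earlier method of Kato et al. [3]. The number $sd/n$ of labeled neighbors per vertex is at most about $0.2$ on the three citation graphs of [2], although those graphs lie outside our model.

**Sharp thresholds and spurious maxima.** For one informative graph of strength $\lambda$ and one Erdős–Rényi graph, we compute the exact threshold at which the MLE discards the noise graph (Theorem 4.2). For $\lambda\le1/2$, all local maxima converge to the global one. For $\lambda>1/2$, there is a range of $s$ in which ascent from equal weights, with the scale kept optimal, is trapped. As $\lambda\to1$, ascent needs an unbounded factor more labels than the MLE.

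**The gain from estimating the noise.** The signal is linear in $\theta$ and the penalty is quadratic, so the joint MLE can suppress the penalty by making $\theta$ small. In the same two-graph model, it identifies the informative graph for all $s\gg\sqrt{n/d}$, and in further ranges below this scale (Theorem 4.4). At $s\asymp\sqrt{n/d}$, every choice of noise level fails with probability bounded away from zero (Theorem 4.5).

**A separation in accuracy.** We construct two graphs of degree $\Theta(n^\delta)$ and consider $n^\gamma$ labels, for any $0<\gamma<1-\delta$ outside a finite set. The fixed-noise classifier has error arbitrarily close to $1/2$, while the joint MLE has error $o(1)$ (Theorem 5.2). For small $\delta$, the first fails with more than $n^{0.99}$ labels and the second succeeds with fewer than $n^{0.01}$.

These results are asymptotic and concern the exact likelihood. They are not lower bounds for all learners, and they do not cover the selection of weights on a validation set. They also do not contradict the synthetic experiments of [2], whose labels were drawn from the Gaussian model itself.

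### 1.2 Related Works

The closest theoretical work is that of Mercado, Tudisco and Hein [4]. They analyze prescribed means of Laplacians on a multilayer block model, with each graph replaced by its expectation. That replacement removes the degree fluctuations responsible for our threshold. Venturini et al. [5] learn weights from a held-out loss and prove convergence to stationary points. To our knowledge, label thresholds for the weights learned by maximum likelihood have not been established before.

Label propagation on a single fixed graph is known to degenerate at low label rates [6, 7]. Our lower bound concerns the choice of weights, and holds even when the right weights classify almost perfectly. Von Luxburg, Radl and Hein [8] showed that effective resistances in large random graphs are governed by the degrees, and the diagonal term in our expansion is an instance of this. Resolvent expansions were used to analyze SSL by Mai and Couillet [9].

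Quadratic penalties on graph weights were imposed by design in [10]. We show that the likelihood already contains one, and compute its strength. Learning the noise is not a new proposal: it appears in Kapoor et al. [11] and in Lemma 3.2 of [2]. Our contribution is to quantify its effect.

## 2 Semi-Supervised Learning on Random Graphs

**Preliminaries: Matrices and Asymptotics.** Let $|V|=n$ and $J=\mathbf 1\mathbf 1^\top/n$. For a seed set $S$ of size $s$, let $\Pi$ be the $S\times V$ restriction matrix. We write $y_S=\Pi y$ and $X_S=\Pi X\Pi^\top$, and $X^\circ$ denotes $X$ with its diagonal set to zero. The norm $\|\cdot\|$ is the Euclidean or operator norm.

All limits are as $n\to\infty$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability, uniformly over the stated parameters. We abbreviate "with probability tending to one" as w.h.p.

**Block Model.** Fix an integer $k$ and constants $\kappa_i>0$ and $\lambda_i\in[0,1)$ for $i\le k$. Let $y,z_1,\dots,z_k\in\{\pm1\}^V$ be orthogonal to $\mathbf 1$, and assume that their inner products divided by $n$ converge. The vector $y$ holds the labels.

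Put $d_i=\kappa_id$. The graph $G_i$ contains each edge $uv$ independently with probability
$$\frac{d_i}{n}\bigl(1+\lambda_iz_i(u)z_i(v)\bigr).$$
Its adjacency matrix is $A_i$ and its Laplacian is $L_i$. The graphs are independent. Independently of them, $S$ consists of $s/2$ uniformly chosen vertices from each class. We always assume $\log n\ll d\ll n$ and $1\ll s\ll n$, and we set
$$p=s/n,\qquad c_n=pd.$$

The *planted model* is the case $k=2$, $\kappa_1=\kappa_2=1$, $z_1=y$, $\lambda_1=\lambda\in(0,1)$ and $\lambda_2=0$.

**Gaussian Random Field Model.** In [2], the field has precision matrix $L+\varepsilon I$, where $L=\sum_i\mu_iL_i$ and $\varepsilon$ is small. The seeds are observed with noise variance $\sigma^2=1/\mu_0$. We take the limit $\varepsilon\to0$.

Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^S$, and let $x=U^\top y_S$. Thus $Ux=y_S$ and $\|x\|^2=s$. On a connected graph, $(L+\varepsilon I)^{-1}=J/\varepsilon+L^++O(\varepsilon)$. Taking a Schur complement in the direction $\mathbf 1$ shows that twice the log-likelihood converges, up to terms free of the parameters, to
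$$\mathcal L=-\log\det K-x^\top K^{-1}x,\qquad K=\sigma^2I+U^\top(L^+)_SU. \tag{1}$$
This is the restricted likelihood of [12]. The posterior mean $f$, with average $\bar f$, satisfies
$$f-\bar f\mathbf 1=L^+\Pi^\top UK^{-1}x. \tag{2}$$
Class mass normalization with a uniform prior, as used in [2], assigns to $v$ the label $\operatorname{sign}(f_v-\bar f)$.

The *fixed-noise MLE* maximizes (1) over $\mu_1,\dots,\mu_k\ge0$ for a constant $\sigma^2\in[0,1)$. In the $\{0,1\}$ encoding of [2], this covers every constant $\mu_0>4$. The *joint MLE* also maximizes over $\sigma^2\ge0$.

## 3 The Multi-Component Likelihood

Write $\mu_i=w_i/(\tau d_i)$, where $\tau>0$ and $w$ lies in the probability simplex $\mathcal P$. Define
$$M_i=\frac{\lambda_i}{n}z_iz_i^\top,\qquad \Delta_i=\frac{\mathbb EL_i-L_i}{d_i},\qquad T_i=M_i+\Delta_i=I-J-\frac{L_i}{d_i}.$$
Let $M_w,\Delta_w,T_w$ be the corresponding linear combinations, and let $\Gamma_w=(I-T_w)^{-1}$. Then $L^+=\tau(\Gamma_w-J)$. Set
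$$H=U^\top(\Gamma_w)_SU,\qquad g=\frac{\operatorname{tr}H}{s-1},\qquad E=\frac Hg-I,\qquad \nu=\sigma^2+\tau g,\qquad \theta=\frac{\tau g}{\nu}.$$
We have $\operatorname{tr}E=0$ and $K=\nu(I+\theta E)$, so
$$\mathcal L=-(s-1)\log\nu-\log\det(I+\theta E)-\nu^{-1}x^\top(I+\theta E)^{-1}x. \tag{3}$$
We use $(w,\theta,\nu)$ as coordinates, and allow $\theta=0$ as a limit. Since $\sigma^2=(1-\theta)\nu$, changing $w$ at fixed $(\theta,\nu)$ leaves the noise unchanged.

To control derivatives, we also allow complex $w$. Fix $\omega>1$ with $\beta:=\omega\max(\frac12,\lambda_1,\dots,\lambda_k)<1$, and let
$$\mathcal W=\Bigl\{w\in\mathbb C^k:\ \textstyle\sum_i w_i=1,\ \sum_i|w_i|\le\omega\Bigr\}.$$
On $\mathcal W$ we have $\|M_w\|\le\beta$. All estimates in this section are uniform over $\mathcal W$. For a fixed integer $r\ge1$, define
$$\Psi_r=\sum_{j\ge r}M_w^j,\qquad Y_r=\sum_{j\ge r}\Delta_w^j,\qquad h_r(w)=\lim_n\frac{y^\top\Psi_ry}{n},\qquad R(w)=\sum_i\frac{w_i^2}{\kappa_i}.$$
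Let $Z$ have columns $z_1,\dots,z_k$. Then $\Psi_r=ZCZ^\top/n$ for a bounded $k\times k$ matrix $C$, and the limit defining $h_r$ is uniform.

### 3.1 Fluctuations of the Graphs and the Seeds

Let $\xi_i\in\mathbb R^S$ be minus the diagonal of $(\Delta_i)_S$. It lists the centered degrees of the seeds, divided by $d_i$. Let $\Xi_i=y_S^\top(\Delta_i^\circ)_Sy_S$.

**Lemma 3.1.** *There is a deterministic $\eta=O(\sqrt{\log n/d})$ such that w.h.p. $\|\Delta_i\|\le\eta$ for all $i$. Moreover:*

1. *$\|\Delta_i\|_F^2=O(n/d)$ and $\|\Delta_i\Pi^\top\|_F^2=O(s/d)$.*
2. *$\xi_i^\top\xi_j=(s/d_i)\mathbb 1_{i=j}+o(s/d)$, and both $\mathbf 1^\top\xi_i$ and $y_S^\top\xi_i$ are $O(\sqrt{s/d})$.*
3. *Both $\Xi_i$ and $\mathbf 1^\top(\Delta_i^\circ)_S\mathbf 1$ are $O(s/\sqrt{nd})$.*
4. *$Z^\top\Pi^\top y_S=pZ^\top y+O(\sqrt s)$.*

*Proof.* We use the matrix Bernstein inequality [13]. Let $X_j$ be independent, centered, symmetric $n\times n$ matrices with $\|X_j\|\le b$ and $\|\sum_j\mathbb EX_j^2\|\le a$. Then
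$$\Pr\Bigl(\bigl\|\textstyle\sum_jX_j\bigr\|\ge t\Bigr)\le2n\exp\bigl(-t^2/(2a+2bt/3)\bigr).$$
Apply this to $L_i-\mathbb EL_i$, with one summand per vertex pair. We may take $b=2$ and $a=2d_i$, since $\mathbb EL_i\preceq d_iI$. This gives $\eta$.

Item 1 follows from Markov's inequality, since each column of $\Delta_i$ has expected squared norm at most $2/d_i$.

For item 2, condition on $S$ and write $\xi_i=\xi_i'+\xi_i''$, counting the edges that leave $S$ and the edges inside $S$. We have $\mathbb E\|\xi_i''\|^2\le2sp/d_i=o(s/d)$. The variables $\sqrt{d_i}\,\xi_i'(v)$ are independent and centered, with variance $1-o(1)$ and bounded fourth moments. Chebyshev's inequality gives the first claim.

The two linear forms in item 2 and the two forms in item 3 are centered sums over independent edges. Their variances are $O(s/d)$ and $O(s^2/(nd))$ respectively. Item 4 follows from the variance bound for sampling without replacement. ∎

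In particular, w.h.p. each graph is connected and has maximum degree $O(d)$, and $\Gamma_w=\sum_{j\ge0}T_w^j$. We work on this event from now on.

**Lemma 3.2.** *Let $C$ be a fixed real symmetric matrix with zero diagonal, and let $\chi\in\{\pm1\}^V$. Over the choice of $S$,*
$$\mathbb E\|C_S\|_F^2\le p^2\|C\|_F^2,$$
$$\mathbb E\|C_S\chi_S\|^2=O\bigl(p^2\|C\|_F^2+sp^2\|C\|^2\bigr),\qquad \mathbb E(\chi_S^\top C_S\chi_S)^2=O\bigl(p^2\|C\|_F^2+s^2p^2\|C\|^2\bigr),$$
*with absolute constants.*

*Proof.* Conjugating $C$ by $\operatorname{diag}(\chi)$, we may assume $\chi=\mathbf 1$. The probability that $j$ given distinct vertices are all seeds is at most $p^j$, and depends only on their classes. This proves the first bound.

For the other two, expand the square. Group the terms by which indices coincide and by the classes of the indices, so that the probability is constant on each group. A group with two distinct vertices contributes at most $p^2\|C\|_F^2$.

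For three distinct vertices, we sum $C_{uv}C_{uv'}$ over $u\in V_0$, $v\in V_1$ and $v'\in V_2$ with $v\ne v'$, where each $V_j$ is a class. This equals $\sum_{u\in V_0}(C\mathbf 1_{V_1})_u(C\mathbf 1_{V_2})_u$ minus the terms with $v=v'$. Its absolute value is at most $n\|C\|^2+\|C\|_F^2\le2n\|C\|^2$. The contribution is therefore $O(sp^2\|C\|^2)$.

For four distinct vertices, the sum is a product of two bilinear forms, each at most $n\|C\|$ in absolute value, minus a bounded number of sums of the previous kinds. The contribution is $O(p^4n^2\|C\|^2)=O(s^2p^2\|C\|^2)$. ∎

**Lemma 3.3.** *Fix $r\ge1$ and put $\alpha_r=\eta^{r-1}s/\sqrt{nd}$.*

1. *We have $\sum_{j\ge r}T_w^j=Y_r+\Psi_r+N_r$, where $\|(N_r)_S\|_F=o(p)$ and $\|N_r\Pi^\top\|=o(\sqrt p)$.*
2. *For $C=(Y_r^\circ)_S$ and $\chi\in\{\mathbf 1,y\}$,*
$$\|C\|_F=O(\alpha_r),\qquad \|Cy_S\|=O(\alpha_r)+o(p\sqrt s),\qquad \chi_S^\top C\chi_S=O(\alpha_r)+o(sp).$$

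*Proof.* Condition on the graphs. The matrix $\Delta_w^l$ is a linear combination of the $k^l$ products $W$ of $l$ factors from $\Delta_1,\dots,\Delta_k$. The absolute values of the coefficients sum to at most $\omega^l$.

For each product, $\mathbb E\|\Pi WZ\|_F^2=p\|WZ\|_F^2\le ks\eta^{2l}$. Hence $\|\Pi WZ\|_F^2>ks\eta^l$ with probability at most $\eta^l$. Since $\sum_{l\ge1}(k\eta)^l\to0$, w.h.p.
$$\|\Pi\Delta_w^lZ\|_F\le\sqrt{ks}\,\bar\eta^{\,l}\qquad\text{for all }l\ge0\text{ and }w\in\mathcal W,$$
where $\bar\eta=\omega\sqrt\eta$. Also $\|\Delta_w\|\le\bar\eta$.

Expand $(M_w+\Delta_w)^j$. The matrix $N_r$ is the sum of the words of length $j\ge r$ that contain both letters. A word with $t$ letters $\Delta_w$ has the form
$$X=\Delta_w^l\,(ZBZ^\top/n)\,\Delta_w^{l'},\qquad \|B\|\le k\beta^{j-t}\bar\eta^{\,t-l-l'}.$$
Therefore $\|X_S\|_F\le k^2p\,\beta^{j-t}\bar\eta^{\,t}$ and $\|X\Pi^\top\|\le k^2\sqrt p\,\beta^{j-t}\bar\eta^{\,t}$. Summing over words proves item 1, because $\sum_j\bigl((\beta+\bar\eta)^j-\beta^j\bigr)\to0$.

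For item 2, $\Delta_w^l$ is symmetric, so we may replace each product $W$ by $(W+W^\top)/2$. The off-diagonal part of this matrix has operator norm at most $2\eta^l$, and Frobenius norm at most $\eta^{l-1}\max_i\|\Delta_i\|_F$. Apply Lemma 3.2 to each product and sum over $l\ge r$. The resulting bound on the expected supremum over $w$ is a geometric series with ratio $\omega k\eta\to0$. Markov's inequality and Lemma 3.1(1) finish the proof. ∎

### 3.2 Expanding the Likelihood

The second-order terms of (3) are determined by the degrees.

**Lemma 3.4.** *Let $\ell^2=s/d+sp$. Then $g=1+o(1)$ and $\|E\|=o(1)$, and both $\|E\|_F$ and $\|Ex\|$ are $O(\ell)$. Both $\operatorname{tr}E^2$ and $x^\top E^2x$ equal $sR(w)/d+o(\ell^2)$.*

*Proof.* Let $\zeta=\sum_iw_i\xi_i$ and $D=\operatorname{diag}(\zeta)$. Write $(\Gamma_w)_S=I-D+B$. By Lemma 3.3(1), $B$ is the sum of three matrices.

- The first is $(\Psi_1+N_1)_S$, whose Frobenius norm is $O(p)$.
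- The second is $(Y_1^\circ)_S$. Its operator norm is $o(1)$, and Lemma 3.3(2) applies to it with $\alpha_1^2=ps/d$.
- The third is the diagonal part of $(Y_2)_S$. Its entry at $v$ is at most $\|Y_1\|\,\|\Delta_we_v\|$ in absolute value. By Lemma 3.1(1), its Frobenius norm is $o(\sqrt{s/d})$.

Thus $\|B\|=o(1)$, and both $\|B\|_F$ and $\|By_S\|$ are $o(\ell)$. Also $\|D\|\le\omega\eta$.

Taking traces gives $g-1=-\mathbf 1^\top\zeta/s+O(\|B\|_F/\sqrt s)=o(\ell/\sqrt s)$. Consequently
$$gE=-U^\top DU+B',\qquad \|B'\|=o(1),\qquad \|B'\|_F=o(\ell),\qquad \|B'x\|=o(\ell).$$
Using $UU^\top=I-\mathbf 1\mathbf 1^\top/s$, we compute
$$\operatorname{tr}(U^\top DU)^2=\Bigl(1-\frac2s\Bigr)\zeta^\top\zeta+\frac{(\mathbf 1^\top\zeta)^2}{s^2},\qquad x^\top(U^\top DU)^2x=\zeta^\top\zeta-\frac{(y_S^\top\zeta)^2}{s}.$$
By Lemma 3.1(2), both are $sR(w)/d+o(s/d)$. Since $\|\zeta\|=O(\sqrt{s/d})$, the Cauchy–Schwarz inequality bounds the terms involving $B'$ by $o(\ell^2)$. ∎

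The labels enter through the first-order term. Call $s$ *$r$-admissible* if
$$n\ll s^2d\,(d/\log n)^{r-1}\qquad\text{and, when }r\ge2,\qquad s^2d^{r-1}\ll n.$$
Being $1$-admissible means $s\gg\sqrt{n/d}$. Informally, $r$ is the smallest distance between two seeds.

**Lemma 3.5.** *We have*
$$x^\top Ex=sp\,h_1(w)+\sum_iw_i\Xi_i+o\bigl(sp+s/\sqrt{nd}\bigr).$$
*If $s$ is $r$-admissible, then $x^\top Ex=sp\,(h_r(w)+o(1))$.*

*Proof.* Define the linear functional
$$\mathcal Q(X)=y_S^\top(X^\circ)_Sy_S+\frac{\mathbf 1^\top(X^\circ)_S\mathbf 1}{s-1}.$$
Since $y_v^2=1$, the diagonal of $\Gamma_w$ cancels in $x^\top Hx-sg$, and we obtain $g\,x^\top Ex=\mathcal Q(\Gamma_w)$. Note that $\mathcal Q(I)=\mathcal Q(J)=0$ and $|\mathcal Q(X)|\le2s\|X_S\|_F$.

Lemma 3.3 gives $\mathcal Q(N_r)=o(sp)$ and $\mathcal Q(Y_r)=O(\alpha_r)+o(sp)$. The entries of $\Psi_r=ZCZ^\top/n$ are $O(1/n)$, so Lemma 3.1(4) gives
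$$\mathcal Q(\Psi_r)=y_S^\top(\Psi_r)_Sy_S+O(p)=sp\,(h_r(w)+o(1)).$$
The first claim now follows from $\Gamma_w=I+\Delta_w+Y_2+\Psi_1+N_1$ and Lemma 3.1(3).

For the second claim, admissibility gives $\alpha_r=o(sp)$. It remains to remove the terms $T_w^j$ with $1\le j<r$. Put $P_w=I-\sum_iw_iL_i/d_i$. Since $P_wJ=JP_w=J$, we have
$$T_w^j=P_w^j-J\qquad(j\ge1). \tag{4}$$
The entry $(P_w^j)_{uv}$ vanishes unless $u$ and $v$ are within distance $j$ in the union of the graphs. For $r\ge2$, the expected number of seed pairs within distance $r-1$ is $O(s^2d^{r-1}/n)=o(1)$. Hence w.h.p. $\mathcal Q(T_w^j)=0$ for all $j<r$ and all $w$. ∎

**Theorem 3.6.** *There are intervals $I_n=[1-\epsilon_n,1+\epsilon_n]$, with $\epsilon_n\to0$, such that the following hold w.h.p.*

1. *For $w\in\mathcal P$ and $\sigma^2$ held fixed, $\partial\mathcal L/\partial\tau$ is positive when $\nu$ is below $I_n$ and negative when $\nu$ is above $I_n$. For $(w,\theta)$ held fixed, the best $\nu$ lies in $I_n$.*
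2. *Uniformly over $w\in\mathcal W$, $\theta\in[0,1]$ and $\nu\in I_n$,*
$$\frac ds\mathcal L=C_n(\nu)+\theta\Bigl(c_nh_1(w)+\frac ds\sum_iw_i\Xi_i\Bigr)-\frac{\theta^2}2R(w)+o\bigl(\theta c_n+\theta\sqrt{d/n}+\theta^2\bigr), \tag{5}$$
*where $C_n$ depends only on $\nu$.*
3. *If $s$ is $r$-admissible, then on the same domain*
$$\frac ds\mathcal L=C_n(\nu)+\Phi_n(w,\theta)+o(\theta c_n+\theta^2),\qquad \Phi_n(w,\theta):=\theta c_nh_r(w)-\frac{\theta^2}2R(w). \tag{6}$$

*Proof.* Since $\|E\|=o(1)$, uniformly over all $\nu>0$ we have
$$\frac{\partial\mathcal L}{\partial\tau}=-\operatorname{tr}(K^{-1}H)+x^\top K^{-1}HK^{-1}x=\frac{gs}{\nu}\Bigl(\frac{1+o(1)}{\nu}-1+o(1)\Bigr).$$
For fixed $(w,\theta)$, the best $\nu$ in (3) is $x^\top(I+\theta E)^{-1}x/(s-1)=1+o(1)$. This proves item 1.

For $j\ge3$, we have $|\operatorname{tr}E^j|\le\|E\|^{j-2}\|E\|_F^2$ and $|x^\top E^jx|\le\|E\|^{j-2}\|Ex\|^2$. Expanding (3) in powers of $\theta$ and applying Lemma 3.4 gives
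$$\mathcal L=-(s-1)\log\nu-\frac s\nu+\frac\theta\nu\,x^\top Ex-\Bigl(\frac1\nu-\frac12\Bigr)\frac{\theta^2s}{d}R(w)+o(\theta^2\ell^2).$$
Substitute Lemma 3.5, and use $\nu=1+o(1)$ and $\Xi_i=O(s/\sqrt{nd})$. ∎

## 4 Label Thresholds for the MLE

### 4.1 Fixing the Noise

Fix $\sigma^2\in[0,1)$, and suppose that $c_n/(1-\sigma^2)\to c\in[0,\infty)$. Define
$$F_c(w)=c\,h_1(w)-\tfrac12R(w).$$

**Theorem 4.1.** *The distance from the fixed-noise MLE $\hat w$ to the set of maximizers of $F_c$ on $\mathcal P$ tends to zero in probability. In particular, if $s\ll n/d$, then $\hat\mu_i/\hat\mu_j\to1$ for all $i,j$, for every choice of $y$, the $z_i$ and the $\lambda_i$.*

*Proof.* By Theorem 3.6(1), the maximum is attained with $\nu\in I_n$. On this interval, $\theta=1-\sigma^2/\nu=1-\sigma^2+o(1)$. Also $d\,\Xi_i/s=O(\sqrt{d/n})=o(1)$. Thus (5) becomes
$$\frac ds\mathcal L=C_n(\nu)+(1-\sigma^2)^2F_c(w)+o(1). \tag{7}$$
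The first claim follows by comparing different $w$ at the same $\nu$. When $c=0$, the unique minimizer of $R$ on $\mathcal P$ has $w_i\propto\kappa_i$, which means that the $\mu_i$ are equal. ∎

For fixed $(\theta,\nu)$, the error in (7) is holomorphic in $w$. It is uniformly small on $\mathcal W$, which contains a complex neighborhood of $\mathcal P$ in the hyperplane $\sum_iw_i=1$. By Cauchy's estimate, its derivatives along $\mathcal P$ are also $o(1)$.

We now specialize to the planted model, and write $t=w_1$. The *profile likelihood* is $\bar{\mathcal L}(t)=\max_\tau\mathcal L$. An *ascent path* is a continuous path that starts at $t=1/2$ and along which $\bar{\mathcal L}$ never decreases. Define
$$c_{\rm ML}=c_{\rm asc}=\frac{(1-\lambda)^2}{\lambda}\quad\text{if }\lambda\le\tfrac12,\qquad\qquad c_{\rm ML}=\frac{1-\lambda}{4\lambda^2},\quad c_{\rm asc}=\frac{(2-\lambda)^3}{27\lambda^2}\quad\text{if }\lambda>\tfrac12.$$
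For $\lambda>1/2$, the AM–GM inequality applied to $1-\lambda,\frac12,\frac12$ gives $c_{\rm ML}<c_{\rm asc}$. As $\lambda\to1$, we have $c_{\rm ML}\to0$ and $c_{\rm asc}\to1/27$.

For $c<c_{\rm asc}$, let $t^*\in[\frac12,1)$ be the smallest root of $(2t-1)(1-\lambda t)^2=c\lambda$.

**Theorem 4.2.** *In the planted model with fixed noise, the following hold w.h.p.*

1. *If $c>c_{\rm ML}$, the MLE gives $G_2$ weight exactly zero. If $c<c_{\rm ML}$, it has $t=t^*+o(1)$.*
2. *If $\lambda\le1/2$, every local maximum of $\mathcal L$ has $t$ within $o(1)$ of its value at the MLE.*
3. *If $\lambda>1/2$ and $c_{\rm ML}<c<c_{\rm asc}$, then $\mathcal L$ has a local maximum with $t=t^*+o(1)$, whose value is $\Theta(s/d)$ below the global maximum. No ascent path goes beyond $t^*+o(1)$.*
4. *If $c>c_{\rm asc}$, then $\bar{\mathcal L}$ is strictly increasing on $[0,1]$.*

*Proof.* In this model,
$$F_c(t)=\frac{c\lambda t}{1-\lambda t}-\frac{t^2+(1-t)^2}{2}.$$
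The derivative $F_c'(t)$ has the sign of $c-\psi(t)$, where $\psi(t)=(2t-1)(1-\lambda t)^2/\lambda$. On $[0,1]$, the function $\psi$ increases up to $\min\{1,(1+\lambda)/(3\lambda)\}$ and decreases afterwards. Its maximum is $c_{\rm asc}$.

So for $c>c_{\rm asc}$, we have $F_c'>0$ throughout. For $c<c_{\rm asc}$, the point $t^*$ is a strict local maximum at which $F_c'$ changes sign, and the only other possible local maximum is $t=1$. To compare the two, note that
$$F_c(1)-F_c(t)=\frac{\lambda(1-t)}{(1-\lambda)(1-\lambda t)}\Bigl(c-\frac{1-\lambda}{\lambda}\,t(1-\lambda t)\Bigr).$$
The maximum of $\frac{1-\lambda}{\lambda}t(1-\lambda t)$ on $[0,1]$ is $c_{\rm ML}$. Thus the unique global maximizer of $F_c$ is $1$ when $c>c_{\rm ML}$, and is $t^*$ when $c<c_{\rm ML}$.

We transfer these facts to $\mathcal L$. Suppose that $F_c'$ has a strict sign on a fixed closed interval. By the derivative bound following (7), $\partial\mathcal L/\partial t$ has that sign on the interval for every $\nu\in I_n$. Hence $\bar{\mathcal L}$, which is the maximum over $\nu\in I_n$, is strictly monotone there. This proves item 4.

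Item 1 follows from Theorem 4.1. The weight is exactly zero because $c>c_{\rm ML}\ge\psi(1)$ implies $F_c'(1)>0$.

For item 2, every local maximum of $\mathcal L$ has $\nu\in I_n$, by Theorem 3.6(1). When $\lambda\le1/2$, the derivative $F_c'$ is positive to the left of the maximizer of $F_c$ and negative to its right. This excludes local maxima at any fixed distance from the maximizer.

For item 3, fix a small $\epsilon>0$. The profile increases on $[0,t^*-\epsilon]$ and decreases on $[t^*+\epsilon,t^*+2\epsilon]$. It therefore has a local maximum within $\epsilon$ of $t^*$, which is a local maximum of $\mathcal L$ at the best $\tau$. No ascent path can cross the second interval. The gap in value follows from (7) and $F_c(1)>F_c(t^*)$. ∎

### 4.2 Estimating the Noise

By compactness and Theorem 3.6(1), $\mathcal L$ attains its maximum over $w\in\mathcal P$, $\theta\in[0,1]$ and $\nu>0$ at some point with $\hat\nu\in I_n$.

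**Lemma 4.3.** *Suppose that $s$ is $r$-admissible and $\max_{\mathcal P}h_r>0$. Then the joint MLE satisfies*
$$\Phi_n(\hat w,\hat\theta)\ge(1-o(1))\max_{\mathcal P\times[0,1]}\Phi_n.$$
*In particular, $\hat\theta>0$ w.h.p., so the fitted weights are finite.*

*Proof.* On $\mathcal P$, the function $R$ is bounded above and away from zero, so $\max\Phi_n\asymp\min(c_n,c_n^2)$. Hold $\nu=\hat\nu$ fixed in (6). Comparing with $\theta=0$ shows that $\hat\theta=O(c_n)$. The same bound holds at a maximizer of $\Phi_n$. At both points the error in (6) is therefore $o(\min(c_n,c_n^2))$, and comparing them proves the claim. ∎

**Theorem 4.4.** *In the planted model, if $s$ is $r$-admissible for some fixed $r$, then the joint MLE satisfies $\hat w_1\to1$ in probability. This holds in particular whenever $s\gg\sqrt{n/d}$.*

*Proof.* Let $\varrho=(1-\lambda)/(1-\lambda w_1)\le1$. We have
$$h_r(w)=\frac{(\lambda w_1)^r}{1-\lambda w_1}\le\varrho\,w_1h_r(1,0),\qquad R(w)\ge w_1^2.$$
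Hence $\Phi_n(w,\theta)\le\varrho\,\Phi_n\bigl((1,0),\theta w_1\bigr)\le\varrho\max\Phi_n$. By Lemma 4.3, $\varrho\to1$ at the joint MLE. ∎

The condition $s\gg\sqrt{n/d}$ cannot be weakened to $s\ge C\sqrt{n/d}$. At that scale, a few chance edges between seeds can outweigh the signal.

**Theorem 4.5.** *In the planted model, let $s\sim C\sqrt{n/d}$ for a constant $C>0$. With probability bounded away from zero, the following holds simultaneously for all $\sigma^2\ge0$: every maximizer of $\mathcal L$ over the weights has $w_1\le\frac12+o(1)$.*

*Proof.* Fix an integer $N$ with $2N\ge1+C^2\lambda/(1-\lambda)^2$. Consider the event that $G_1$ has no edge inside $S$, while $G_2$ has exactly $N$, all joining equal labels. By the Poisson limit of the binomial distribution, its probability tends to $e^{-C^2}(C^2/4)^N/N!>0$.

On this event, $d\,\Xi_1=-\lambda C^2+o(1)$ and $d\,\Xi_2=2N+o(1)$. Since $sc_n\to C^2$, multiplying (5) by $s$ gives
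$$d\,\mathcal L=sC_n(\nu)+\theta\bigl[C^2(h_1(w)-\lambda w_1)+2N(1-w_1)\bigr]-\frac{\theta^2s}{2}R(w)+o(\theta+\theta^2s).$$
The bracket has derivative at most $-1$ in $w_1$.

Any maximizer has $\theta>0$, and has $\nu\in I_n$ by Theorem 3.6(1). Suppose that it has $w_1\ge\frac12+\epsilon$ for a fixed $\epsilon>0$. Replace $w$ by $(\frac12,\frac12)$, keeping $\theta$ and $\nu$, and hence $\sigma^2$, unchanged. This increases $d\,\mathcal L$ by at least $\theta\epsilon+\theta^2s\epsilon^2-o(\theta+\theta^2s)>0$, a contradiction. ∎

## 5 Classification Performance

We first describe the predictions for arbitrary weights.

**Lemma 5.1.** *Fix $r\ge1$ and suppose that $(\log n/d)^r\ll p\ll d^{1-r}$. Uniformly over $w\in\mathcal P$, $\theta\in(0,1]$ and $\nu>0$, the vector $f-\bar f\mathbf 1$ is a positive multiple of $\Psi_ry+e+e'$. Here $e$ has $o(n)$ nonzero entries and $\|e'\|=o(\sqrt n)$.*

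*Proof.* By (2), $f-\bar f\mathbf 1=(\theta/g)\,\Gamma_w\Pi^\top q$, where $q=U(I+\theta E)^{-1}x$. We have $q\perp\mathbf 1$, and Lemma 3.4 gives $\|q-y_S\|=o(\sqrt s)$.

For $j<r$, equation (4) gives $T_w^j\Pi^\top q=P_w^j\Pi^\top q$. These vectors are supported within distance $r-1$ of $S$, hence on $O(sd^{r-1})=o(n)$ vertices.

The remaining terms sum to $(Y_r+N_r+\Psi_r)\Pi^\top q$. Since $\|Y_r\|=O(\eta^r)=o(\sqrt p)$, Lemma 3.3(1) gives
$$\|(Y_r+N_r)\Pi^\top q\|=o(\sqrt{ps})=o(p\sqrt n).$$
Finally, $Z^\top\Pi^\top q=pZ^\top y+o(s)$ by Lemma 3.1(4). So $\Psi_r\Pi^\top q$ is within $o(p\sqrt n)$ of $p\Psi_ry$. Dividing by $p$ proves the lemma. ∎

**The Example.** Fix $\rho\in(0,1/10]$. The first graph follows the labels. The second is denser, and follows a partition $z$ that is only weakly related to them:
$$z_1=y,\qquad z_2=z,\qquad \frac{y^\top z}{n}\to\rho,\qquad \lambda_1=\lambda_2=\tfrac12,\qquad \kappa_1=1,\qquad \kappa_2=\frac2\rho.$$

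**Theorem 5.2.** *In this example, let $d\sim n^\delta$ and $s\sim n^\gamma$, with $0<\delta<1$ and $0<\gamma<1-\delta$. Suppose that neither $(1-\gamma)/\delta$ nor $(1-2\gamma)/\delta$ is a positive integer. Then:*

1. *For every fixed $\sigma^2\in[0,1)$, the fixed-noise MLE misclassifies a fraction $(1-\rho)/2+o(1)$ of the unlabeled vertices.*
2. *The joint MLE misclassifies a fraction $o(1)$.*

*Proof.* Lemma 5.1 applies with $r'=\lceil(1-\gamma)/\delta\rceil$. Write $M_w^jy=a_jy+b_jz$ and $\rho_n=y^\top z/n$. Then $(a_0,b_0)=(1,0)$, and
$$a_{j+1}=\tfrac12w_1(a_j+\rho_nb_j),\qquad b_{j+1}=\tfrac12w_2(\rho_na_j+b_j).$$

*Fixed noise.* Since $c_n\to0$, Theorem 4.1 gives $\hat w_1/\hat w_2\to\rho/2$. For $j\ge1$, the recursion gives w.h.p.
$$\frac{a_j}{b_j}\le\frac{\hat w_1}{\rho_n\hat w_2}\le\frac23,\qquad b_j\ge\rho_n(\hat w_2/2)^j.$$
So every entry of $\Psi_{r'}y$ has the sign of the corresponding entry of $z$, and is bounded away from zero. By Lemma 5.1, the classifier agrees with $z$ on all but $o(n)$ vertices. This proves item 1.

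*Joint MLE.* The number of seeds is $r$-admissible for $r=\max\{1,\lceil(1-2\gamma)/\delta\rceil\}$. Let $m_j=\lim y^\top M_w^jy/n$ and $u=w_1+\rho w_2$. Since $M_wy=\frac12(w_1y+\rho_nw_2z)$ and $\|M_w\|\le\frac12$, we have
$$m_1\le u/2,\qquad m_j\le2^{-j}u^2\quad(j\ge2).$$
The Cauchy–Schwarz inequality gives $u\le\sqrt{(1+2\rho)R(w)}\le1.1\sqrt{R(w)}$. If $w_1\le2/3$, then also $u\le0.7$. Summing over $j\ge r$ and using $h_r(1,0)=2^{1-r}$, we find that
$$h_r(w)\le0.94\,h_r(1,0)\sqrt{R(w)}\qquad\text{whenever }w_1\le2/3.$$
For such $w$ and every $\theta$,
$$\Phi_n(w,\theta)\le\frac{c_n^2h_r(w)^2}{2R(w)}\le0.9\cdot\frac{c_n^2h_r(1,0)^2}{2}.$$
On the other hand, $c_n\to0$, so $\Phi_n$ attains the value $c_n^2h_r(1,0)^2/2$ at $w=(1,0)$. By Lemma 4.3, $\hat w_1>2/3$ w.h.p.

For these weights, induction in the recursion gives $a_j\ge2b_j$ and $a_j\ge3^{-j}$. So every entry of $\Psi_{r'}y$ has the sign of the corresponding entry of $y$, and absolute value at least $3^{-r'}/2$. Lemma 5.1 proves item 2. ∎
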